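# Von Neumann Entropy Projections for Nonnegative Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chao and Vandenberghe proposed a proximal gradient method, based on the Itakura–Saito distance, for optimization over normalized nonnegative trigonometric polynomials of degree $p$. Its convergence bound is proportional to $p$, and the number of Toeplitz equations it solves per iteration was estimated only by experiment. We improve both aspects by using a distance derived from the von Neumann entropy. For a convex cost function whose gradient is $L$-Lipschitz in the $L^1$ norm of the spectrum, the error after $k$ iterations is at most $4L(1+\log(p+1))/(k(k+1))$, and all iterates are feasible. Apart from a logarithmic start-up cost, the method needs on average at most eight Toeplitz solves per iteration. Its average cost per iteration is then one gradient evaluation and $O(p\log^2((p+1)k))$ operations in exact arithmetic. For $k$ up to a fixed fraction of $p$, the rate is optimal among deterministic first-order methods, up to logarithmic factors. The upper bounds extend to a convex cost on a bounded total power and, with higher iteration costs, to matrix polynomials and bivariate sums of squares.**

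## I. Introduction

Filter design, spectrum estimation, and gridless sparse recovery all lead to convex problems in which a trigonometric polynomial must be nonnegative [2], [3]. For $p\ge1$ and $x=(x_0,\ldots,x_p)$, write $F_x(\omega)=x_0+2\sum_{i=1}^p x_i\cos i\omega$, and let $K$ be the cone of vectors $x$ with $F_x\geq0$. Throughout the paper, $n=p+1$. The cone has the semidefinite description [2]

$$K=\{\mathcal D(X)\mid X\in\mathbf S^n_+\},\qquad \mathcal D(X)_i=\sum_{l=0}^{p-i}X_{l,l+i}. \tag{1}$$

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in C=\{x\in K\mid x_0=1\}, \tag{2}$$

with optimal value $f^\star$. The function $f$ is convex and differentiable on a neighborhood of $C$, and for some $L>0$,

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2\quad\text{for all }x,y\in C. \tag{3}$$

The inner product is $\langle x,y\rangle=\operatorname{av}(F_xF_y)$, where $\operatorname{av}$ denotes the average over $[0,2\pi]$. The norm can be any norm in which $C$ has diameter at most 2. The main example is $\|x\|_1=\operatorname{av}|F_x|$, and every other norm qualifies after scaling.

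Customized interior-point methods for problems over $K$ take $O(p^3)$ operations per iteration [3], [4]. Fast Toeplitz factorizations have also been used in an interior-point method for atomic norm denoising [5]. Chao and Vandenberghe [1] obtained inexpensive first-order iterations by combining the accelerated method of Auslender and Teboulle [6] with the Itakura–Saito distance $d(x,v)$. They reduce each generalized projection to a scalar equation, and solve it by Newton's method at the price of one Toeplitz system per step.

Their result can be improved in two respects. First, the number of Newton steps is observed to be about ten, but no bound is proved. Second, the modulus of strong convexity of the Itakura–Saito kernel on $C$ is only of order $1/p$ in the $L^1$ norm (Section III-C). The convergence bound of [1] is therefore of order $pL\,d(x^\star,x^0)/k^2$. The standard bound for accelerated Euclidean projected gradient methods also contains a factor $p$, however quickly the projections are computed, because the squared Euclidean radius of $C$ is of order $p$.

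Our aim is to remove this factor while proving a cost per iteration of the order estimated in [1]. By a *Toeplitz solve* we mean testing a symmetric Toeplitz matrix of order $n$ for positive definiteness and, if it passes, solving equations with at most four right-hand sides. This takes $O(n\log^2n)$ operations. Let $e=(1,0,\ldots,0)$.

**Theorem 1.** *Suppose $f$ satisfies (3) with a known $L$, and let $G=\max_{x\in C}\langle\nabla f(e),e-x\rangle$. The iterates of the deterministic Algorithm V.1 belong to $C$ and satisfy, for every $k\ge1$,*

$$f(x^k)-f^\star\le\frac{4L(1+\log n)}{k(k+1)}. \tag{4}$$

*In exact arithmetic, the first $k$ iterations use $k$ gradient evaluations, at most*

$$8k+2\log_2(1+G/L) \tag{5}$$

*Toeplitz solves, and $O(kn\log^2(nk))$ other operations.*

An accuracy $\epsilon\le L$ is thus reached with $O(\sqrt{L\log n/\epsilon})$ gradient evaluations and

$$O\Big(n\sqrt{L\log n/\epsilon}\,\log^2(nL/\epsilon)+n\log^2n\,\log(1+G/L)\Big)$$

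operations. When $d(x^\star,x^0)$ is of order one or larger, the iteration bound is smaller than that of [1] by a factor of order at least $\sqrt{p/\log n}$. For the $L^1$ norm and $k$ up to a fixed fraction of $p$, a lower bound of Guzmán and Nemirovski [14] implies that (4) can be improved only by logarithmic factors (Section V-C).

Several ingredients are known. The outer iteration is Nesterov's accelerated method [7]. The von Neumann entropy is a standard kernel for semidefinite optimization [8], [9]. It yields a rate like (4), but a direct implementation computes a dense matrix exponential at every iteration. Kressner and Luce [10] showed that rational functions of Toeplitz matrices have small displacement rank, and derived quadratic-time algorithms for the exponential. Rational approximations of the exponential with one real pole go back to Saff, Schönhage, and Varga [11]. They were applied to matrix multiplicative weights in [12], and shift-and-invert methods for Toeplitz exponentials appear in [13].

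To use such approximations here, the smallest eigenvalue of a Toeplitz matrix of growing norm must be located at every iteration. Bisection from scratch would multiply the number of solves by the logarithm of that norm. Our main new argument shows that, along the accelerated iteration, the previous iterate predicts this eigenvalue well enough to need only a bounded number of solves on average. We also construct a nonnegative approximation with a weighted error bound. It keeps the iterates feasible, and its degree does not depend on the size of the gradients.

Section II collects the facts about Toeplitz matrices that we need. The kernel is introduced in Section III, and its projection is computed in Section IV. Section V presents the method and proves the operation count. Section VI gives extensions. The convergence proofs are in the Appendix.

## II. Toeplitz matrices and displacement structure

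Rows and columns are numbered from $0$ to $p$. Let $\mathcal T(y)$ be the symmetric Toeplitz matrix with first column $y$. Then $\langle y,\mathcal D(X)\rangle=\operatorname{tr}(\mathcal T(y)X)$. By (1), $C=\mathcal D(\mathcal S)$, where $\mathcal S=\{X\succeq0\mid\operatorname{tr}X=1\}$. Hence

$$\lambda(y):=\lambda_{\min}(\mathcal T(y))=\min_{x\in C}\langle y,x\rangle .$$

We count arithmetic operations and comparisons on real numbers, and assume that the roots of unity for the FFT are available.

### A. Toeplitz solves

We use the following result of Morf and of Bitmead and Anderson [15], [16, ch. 5]. Given a displacement generator of length $r$ for a matrix of order $n$ with nonsingular leading principal submatrices, divide-and-conquer elimination computes a generator of the inverse in $O(r^2n\log^2n)$ operations. The pivots are produced in their natural order. For a symmetric matrix, stopping at the first nonpositive pivot therefore tests positive definiteness within the same bound. Toeplitz matrices have $r=2$, which gives the cost of a Toeplitz solve stated above.

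### B. Diagonal sums from generators

Let $Z$ be the down-shift matrix, and $\mathcal L(u)$ the lower triangular Toeplitz matrix with first column $u$. If $ZX-XZ=\sum_{a=1}^ru_aw_a^T$, then

$$X=\mathcal L(Xe)-\sum_{a=1}^r\mathcal L(u_a)\mathcal L(Zw_a)^T. \tag{6}$$

This is a standard displacement formula [17]. To verify it, put $N=ZX-XZ$ and treat entries with a negative index as zero. For $j\ge1$ we have $X_{ij}=X_{i-1,j-1}-N_{i,j-1}$. Repeating this $j$ times gives $X_{ij}=X_{i-j,0}-\sum_{l=0}^{j-1}N_{i-l,j-1-l}$, which is (6).

The $i$th subdiagonal of $\mathcal L(u)\mathcal L(w)^T$ has sum

$$\sum_{t=0}^{p-i}(p+1-i-t)\,u_{t+i}w_t . \tag{7}$$

These sums form the correlation of $w$ with the sequence $((p+1-j)u_j)_j$. Given $Xe$ and the vectors $u_a,w_a$ of a symmetric $X$, we can therefore compute $\mathcal D(X)$, or the product of $X$ with a vector, in $O((r+1)n\log n)$ operations.

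### C. Polynomials in the inverse

Let $A$ be a positive definite Toeplitz matrix, $B=A^{-1}$, and $Y=\sum_{j=0}^qr_jB^j$ with $q\ge1$. We show that $\mathcal D(Y)$ can be computed with one Toeplitz solve and $O(qn(q+\log n))$ other operations. The calculation is a single-pole version of the generator formulas in [10].

The matrix $ZA-AZ$ vanishes outside its first row and last column. It equals $UW^T$, where $U$ and $W$ have two columns and the first column of $U$ is $e$. Therefore

$$ZB-BZ=-(BU)(BW)^T .$$

One solve gives $BU$ and $BW$, and hence $Be$. By (6), each further product with $B$ costs $O(n\log n)$. We compute $B^iU$ and $B^iW$ for $i\le q$, which also gives $Ye$. From $ZB^j-B^jZ=\sum_{i=0}^{j-1}B^i(ZB-BZ)B^{j-1-i}$ we obtain

$$ZY-YZ=-\sum_{i=1}^q(B^iU)\Big(\sum_{j=i}^qr_jB^{j+1-i}W\Big)^T. \tag{8}$$

The inner sums cost $O(q^2n)$ in total. Section II-B, with $r=2q$, then gives $\mathcal D(Y)$.

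## III. Entropy

### A. The kernel

For $x\in C$, define

$$h(x)=\min\{\operatorname{tr}(X\log X)\mid X\in\mathcal S,\ \mathcal D(X)=x\}.$$

This is a convex function with values in $[-\log n,0]$. For $s\in\mathbf R^n$, define

$$\Psi(s)=\log\operatorname{tr}\exp(-\mathcal T(s)),\qquad X(s)=\exp(-\mathcal T(s)-\Psi(s)I),\qquad P(s)=\mathcal D(X(s)).$$

Then $X(s)\in\mathcal S$, $P(s)\in C$, $P(0)=e$, and $\Psi(0)=\log n$. The definitions give

$$-\Psi(s)\le\lambda(s),\qquad \langle s,P(s)\rangle=-\Psi(s)-\operatorname{tr}(X(s)\log X(s))\le\lambda(s)+\log n . \tag{9}$$

### B. Strong convexity

Let $\|\cdot\|_{\rm tr}$ be the trace norm, and let $\operatorname{osc}(g)=\max_{u,v\in C}\langle g,u-v\rangle$. A symmetric matrix $W$ with trace zero is $\|W\|_{\rm tr}/2$ times a difference of two elements of $\mathcal S$. For such a matrix,

$$\|\mathcal D(W)\|\le\|W\|_{\rm tr},\qquad |\langle g,\mathcal D(W)\rangle|\le\tfrac12\operatorname{osc}(g)\|W\|_{\rm tr}. \tag{10}$$

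The quantum Pinsker inequality [18] states that $\operatorname{tr}Y(\log Y-\log X)\ge\frac12\|Y-X\|_{\rm tr}^2$ for $X,Y\in\mathcal S$ with $X\succ0$. Take $X=X(s)$, use (10), and minimize over $Y$ with $\mathcal D(Y)=x$. The result is

$$d_h(x,P(s)):=h(x)+\langle s,x\rangle+\Psi(s)\ge\tfrac12\|x-P(s)\|^2 . \tag{11}$$

The left-hand side vanishes at $x=P(s)$, as the choice $Y=X(s)$ shows. It is the Bregman distance of $h$ for the subgradient $-s$. It follows that

$$d_h(P(t),P(s))=\langle s-t,P(t)\rangle+\Psi(s)-\Psi(t), \tag{12}$$

and that the generalized projection is

$$\operatorname*{argmin}_{x\in C}\big(\langle a,x\rangle+d_h(x,P(s))\big)=P(s+a).$$

The kernel thus has modulus one, and $d_h(x,e)\le\log n$ on all of $C$.

### C. Comparison with the Itakura–Saito distance

The distance used in [1] is $d(x,v)=\operatorname{av}(F_x/F_v-\log(F_x/F_v)-1)$. Suppose that $d(x,v)\ge\frac\sigma2\|x-v\|^2$ on $C$. The bound of [1, eq. (72)] then reads $4(L/\sigma)\,d(x^\star,x^0)/(k+1)^2$. On $C$ we have $F_x\le n$, and hence $\|x\|_2^2:=\langle x,x\rangle\le n$. By [1, §IV-B], one can therefore take $\sigma=1/n$ for the $L^1$ norm.

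This order cannot be improved. Let

$$\Phi_\nu(\omega)=\frac{\sin^2(\nu\omega/2)}{\nu\sin^2(\omega/2)}$$

be the Fejér kernel. It has degree $\nu-1$ and satisfies $0\le\Phi_\nu\le\nu$, $\operatorname{av}\Phi_\nu=1$, and $\operatorname{av}\Phi_\nu^2\ge2\nu/3$. For $p\ge4$, take $\nu=\lfloor p/4\rfloor$ and

$$F_v=\tfrac12(1+\Phi_\nu),\qquad F_w=\nu^{-1}\Phi_\nu^2\cos2\nu\omega .$$

Then $w_0=0$, and $v+tw\in C$ for small $t$. The second derivative of $d(v+tw,v)$ at $t=0$ is

$$\operatorname{av}\big((F_w/F_v)^2\big)\le4\nu^{-2}\operatorname{av}\Phi_\nu^2\le4/\nu .$$

Since $|\cos|\ge\cos^2$, we have $\|w\|_1\ge\operatorname{av}(\Phi_\nu^2)/(2\nu)\ge1/3$. Hence $\sigma\le36/\nu$.

The same loss occurs in the Euclidean norm. Jensen's inequality for the density $\Phi_\nu$ gives $\operatorname{av}\Phi_\nu^4\ge(2\nu/3)^3$. Therefore $\|w\|_2^2=\operatorname{av}(\Phi_\nu^4)/(2\nu^2)\ge4\nu/27$, and $\sigma\le27/\nu^2$. If $L_2$ is the Euclidean Lipschitz constant, the bound of [1] is at least of order $p^2L_2\,d(x^\star,x^0)/k^2$. Theorem 1, applied with the norm $\|\cdot\|_2/\sqrt n$, gives $O(pL_2\log n/k^2)$.

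These are comparisons of guarantees. Backtracking may do better than its guarantee on a particular instance.

## IV. Entropic projection

### A. Rational approximation

**Lemma 2.** *For every integer $m\ge18$, one can compute in $O(m^2)$ operations a polynomial $Q_m$ of degree at most $6m+3$ such that*

$$(m+t)\,\Big|Q_m\Big(\frac t{m+t}\Big)^2-\exp(-t)\Big|\le54\,m\exp(-m/6)\quad\text{for all }t\ge0 .$$

*Proof.* Put $u=t/(m+t)$ and $E(z)=\exp(-\frac m2\frac z{1-z})$, so that $E(u)=\exp(-t/2)$. In the unit disk, $\operatorname{Re}(z/(1-z))>-1/2$. The Taylor coefficients of $E$ are therefore bounded by $\exp(m/4)$, and the Taylor polynomial $S$ of degree $2m-1$ satisfies

$$|S(u)-E(u)|\le\exp(m/4)\,u^{2m}/(1-u).$$

The coefficients of $S$ follow recursively from $(1-z)^2E'=-\frac m2E$. Define

$$\chi(u)=\sum_{j=0}^{2m+2}\binom{4m+4}{j}u^j(1-u)^{4m+4-j},\qquad Q_m=\chi S .$$

We have $0\le\chi\le1$ on $[0,1]$. Let $\kappa=4u(1-u)$. Bounding each product of powers by $(u(1-u))^{2m+2}$ shows that $\chi\le\kappa^{2m+2}$ for $u\ge1/2$, and $1-\chi\le\kappa^{2m+2}$ for $u\le1/2$.

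We estimate the two terms of $Q_m-E=\chi(S-E)-(1-\chi)E$. First,

$$\chi u^{2m}/(1-u)^2\le16(3/4)^{2m}.$$

This is immediate for $u\le3/4$. For $u\ge3/4$ it follows from $\kappa\le3/4$ and $\kappa^2\le16(1-u)^2$. Since $(3/4)^2\exp(1/4)<\exp(-1/6)$, we obtain $\chi|S-E|\le16(1-u)\exp(-m/6)$.

Second, $(1-\chi)E/(1-u)\le\frac43\exp(-m/6)$. For $u\le1/4$ this follows from $\kappa\le3/4$. For $u\ge1/4$ we have $t\ge m/3$, and $E(u)/(1-u)=(1+t/m)\exp(-t/2)$ is decreasing in $t$.

Together these give $|Q_m-E|\le18(1-u)\exp(-m/6)\le1$. Hence $|Q_m+E|\le3$. Multiplying the two bounds and using $1-u=m/(m+t)$ proves the lemma. ∎

### B. Projection

**Algorithm IV.1.** *Approximate entropic projection.*

**Input.** A vector $s$, a tolerance $\delta\in(0,1]$, and a number $\xi\ge\lambda(s)$.

**Output.** A point $v\in C$ that approximates $P(s)$.

**Algorithm.** Set $m=\lceil24\log(3000n/\delta)\rceil$ and $w=m/12$.

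- Test $\mathcal T(s)+(2^jw-\xi)I\succ0$ for $j=0,1,\ldots$ until the test succeeds. If $j\ge2$, continue by bisection between the last two shifts. Stop with a shift $\mu$ for which $0<\lambda(s)+\mu\le w$.
- Let $B=(\mathcal T(s)+(\mu+m)I)^{-1}$ and $Y=Q_m(I-mB)^2$. Compute $\mathcal D(Y)$ as in Section II-C.
- Return $v=\mathcal D(Y)/\mathcal D(Y)_0$.

**Proposition 3.** *The output is $v=\mathcal D(V)$ for some $V\in\mathcal S$, and*

$$\|V-X(s)\|_{\rm tr}\le\delta,\qquad|\langle s,v-P(s)\rangle|\le\delta,\qquad|\mu+\log\operatorname{tr}Y-\Psi(s)|\le\delta . \tag{13}$$

*The algorithm uses at most $3+2\log_2(1+(\xi-\lambda(s))/w)$ Toeplitz solves and $O(nm^2)$ other operations.*

*Proof.* Let $\Delta=\xi-\lambda(s)$. The test with index $j$ succeeds exactly when $\Delta<2^jw$. If the first success occurs at $j=0$, one test suffices. Otherwise $2^{j-1}w\le\Delta<2^jw$, and $j-1$ bisection steps reduce this interval to length $w$. The number of tests is then $2j\le2+2\log_2(\Delta/w)$. The second step takes one more solve and, since $\log n\le m$, $O(nm^2)$ other operations.

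Let $t_i>0$ be the eigenvalues of $M=\mathcal T(s)+\mu I$. The matrix $Y$ has the same eigenvectors as $M$, with eigenvalues $y_i=Q_m(t_i/(m+t_i))^2\ge0$. Define

$$\zeta=\sum_i\exp(-t_i),\qquad\zeta'=\sum_iy_i=\mathcal D(Y)_0,\qquad\eta=54n\exp(-m/12).$$

Since $m\exp(-m/24)\le9$, the choice of $m$ gives $6m\eta\le\delta$. The choice of $\mu$ gives $\zeta\ge\exp(-m/12)$. By Lemma 2,

$$\sum_i(m+t_i)\,|y_i-\exp(-t_i)|\le m\eta\zeta .$$

In particular $|\zeta'-\zeta|\le\eta\zeta\le\zeta/2$. Therefore $V=Y/\zeta'$ belongs to $\mathcal S$, and $|\log(\zeta'/\zeta)|\le2\eta$. The third inequality in (13) follows because $\Psi(s)=\mu+\log\zeta$.

By (9), $\operatorname{tr}(MX(s))\le w+\log n\le m$. Hence

$$\sum_i(m+t_i)\Big|\frac{y_i}{\zeta'}-\frac{\exp(-t_i)}{\zeta}\Big|\le\frac{m\eta\zeta}{\zeta'}+\frac{|\zeta-\zeta'|}{\zeta'}\big(m+\operatorname{tr}(MX(s))\big)\le6m\eta\le\delta .$$

The left-hand side bounds both $\|V-X(s)\|_{\rm tr}$ and $|\operatorname{tr}(M(V-X(s)))|$. The latter equals $|\langle s,v-P(s)\rangle|$, because $V-X(s)$ has trace zero. ∎

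## V. Accelerated proximal gradient method

Define

$$a_k=\frac k{2L},\qquad A_k=\sum_{i=1}^ka_i=\frac{k(k+1)}{4L},\qquad\theta_k=\frac{a_k}{A_k}=\frac2{k+1},\qquad\delta_k=\frac1{12k^3}.$$

**Algorithm V.1.** *Accelerated method with von Neumann entropy.*

**Input.** The constant $L$ and a routine that evaluates $\nabla f$.

**Output.** Points $x^1,x^2,\ldots$ in $C$.

**Algorithm.** Set $x^0=v^0=e$ and $s^0=0$. For $k=1,2,\ldots$, perform the following steps.

- Set $y^k=(1-\theta_k)x^{k-1}+\theta_kv^{k-1}$, $g^k=\nabla f(y^k)$, and $s^k=s^{k-1}+a_kg^k$.
- Compute $v^k$ by Algorithm IV.1, with $s=s^k$, $\delta=\delta_k$, and $\xi=\langle s^k,v^{k-1}\rangle$.
- Set $x^k=(1-\theta_k)x^{k-1}+\theta_kv^k$.

By induction, all points $v^k$, $x^k$, $y^k$ lie in $C$, and the input condition $\xi\ge\lambda(s^k)$ holds. The rate (4) is proved in the Appendix. There we also derive from (3) the inequality

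$$\operatorname{osc}(\nabla f(x)-\nabla f(y))\le4L\|x-y\|,\qquad x,y\in C. \tag{14}$$

The vector $s^k/A_k$ is a convex combination of $g^1,\ldots,g^k$, so (14) implies

$$\operatorname{osc}(g^k-s^k/A_k)\le8L. \tag{15}$$

We write $\beta=1+\log n$. From (9) and (13),

$$\lambda(s^k)\le\langle s^k,v^k\rangle\le\lambda(s^k)+\beta . \tag{16}$$

### A. Number of Toeplitz solves

The cost of the search at iteration $k$ is determined by the prediction error

$$\Delta_k=\langle s^k,v^{k-1}\rangle-\lambda(s^k).$$

The increments of $s^k$ grow with $k$, so (16) does not directly give a uniform bound on $\Delta_k$. We show that the average is nevertheless bounded:

$$\sum_{i=2}^k\Delta_i\le k(3\beta+20). \tag{17}$$

Define $\gamma(g,v)=\max_{u\in C}\langle g,v-u\rangle=\langle g,v\rangle-\lambda(g)$. For $v\in C$, this function is subadditive and positively homogeneous in $g$, and $0\le\gamma(g,v)\le\operatorname{osc}(g)$. Put $\gamma_k=\gamma(g^k,v^k)$. By (15), (16), and $A_k\ge1/(2L)$,

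$$\gamma_k\le\gamma(s^k/A_k,v^k)+8L\le\beta/A_k+8L\le2L(\beta+4). \tag{18}$$

Let $k\ge2$. Applying (16) at iterations $k$ and $k-1$ gives

$$\begin{aligned}\Delta_k&\le\beta+\langle s^k,v^{k-1}-v^k\rangle\\&=\beta+\langle s^{k-1},v^{k-1}-v^k\rangle+a_k\langle g^k,v^{k-1}-v^k\rangle\\&\le2\beta+a_k\gamma(g^k,v^{k-1})-a_k\gamma_k .\end{aligned}$$

Successive gradients are evaluated at nearby points. Indeed,

$$y^k-y^{k-1}=\theta_k(v^{k-1}-x^{k-1})+\theta_{k-1}(v^{k-1}-v^{k-2}),$$

so $\|y^k-y^{k-1}\|\le8/k$. By (14), $a_k\operatorname{osc}(g^k-g^{k-1})\le16$. Using $a_k=a_{k-1}+1/(2L)$ and (18), we find

$$a_k\gamma(g^k,v^{k-1})\le16+a_k\gamma_{k-1}\le\beta+20+a_{k-1}\gamma_{k-1}.$$

Therefore

$$\Delta_k\le3\beta+20+a_{k-1}\gamma_{k-1}-a_k\gamma_k .$$

The last two terms telescope. Since $\gamma_k\ge0$ and $a_1\gamma_1\le\beta+4$, we obtain (17).

At iteration $i$, the parameter $w$ of Algorithm IV.1 is at least $2\log(36000n)\ge2\beta+18$. We also have $\Delta_1=G/(2L)$, and $2\log_2(1+t)\le3t$ for $t\ge0$. By Proposition 3 and (17), the number of solves in the first $k$ iterations is at most

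$$3k+2\log_2(1+G/L)+3k\,\frac{3\beta+20}{2\beta+18}\le8k+2\log_2(1+G/L).$$

This is (5). At each of these iterations $m=O(\log(nk))$, so the remaining work is $O(kn\log^2(nk))$. This proves the operation counts in Theorem 1.

### B. Unknown Lipschitz constant

If values of $f$ are available, $L$ need not be known. Define

$$c_k=\sum_{i=1}^ka_i\big(f(y^i)-\langle g^i,y^i\rangle\big),\qquad\ell_k=\frac{c_k+\langle s^k,v^k\rangle-\beta}{A_k}.$$

Inequality (16) holds whatever trial value $\hat L>0$ is used in place of $L$. By convexity of $f$, it implies $\ell_k\le f^\star$. If $\hat L\ge L$, inequality (22) of the Appendix gives $f(x^k)-\ell_k\le2\beta/A_k$.

For a target accuracy $\epsilon$, run the method with $\hat L=\epsilon,2\epsilon,4\epsilon,\ldots$, each time for $k=\lceil(8\hat L\beta/\epsilon)^{1/2}\rceil$ iterations. Abandon a run if iterations $2,\ldots,k$ need more than $8k$ solves. Stop as soon as $f(x^k)-\ell_k\le\epsilon$, which happens at the latest in the first run with $\hat L\ge L$.

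The first shift of every run can be read off from one estimate of $\lambda(\nabla f(e))$ with error at most $\epsilon$. Doubling and bisection give this estimate in $O(1+\log(1+G/\epsilon))$ solves. The run lengths grow geometrically, so all other solves and all evaluations number $O(\sqrt{\beta(1+L/\epsilon)})$ in total.

### C. Lower bound

Guzmán and Nemirovski [14, Prop. 3] proved the following, for absolute constants $\alpha,c>0$. Let $\Omega\subset\mathbf R^r$ be a compact convex set that contains the unit $\ell_1$ ball, and let $k+1\le\alpha r$. Consider a deterministic method that queries values and gradients at $k$ points and returns a point of $\Omega$. Its worst-case error, over convex functions with gradients that are $L$-Lipschitz from $\ell_1$ to $\ell_\infty$, is at least $cL/((k+1)^2\log(k+2))$.

To transfer this bound to $C$, let $r=\lfloor n/16\rfloor\ge1$. Divide $[0,\pi]$ into $2r$ equal intervals $I_l$ with midpoints $\omega_l$. Define $z^l\in C$ and a linear map $W_0$ by

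$$F_{z^l}(\omega)=\tfrac12\big(\Phi_n(\omega-\omega_l)+\Phi_n(\omega+\omega_l)\big),\qquad(W_0x)_l=\frac1\pi\int_{I_l}F_x\,d\omega .$$

Then $\|W_0x\|_{\ell_1}\le\|x\|_1$. Since $\Phi_n(\omega)\le\pi^2/(n\omega^2)$ on $[-\pi,\pi]$, the fraction of the mass of $\Phi_n$ outside $|\omega|\le\pi/(4r)$ is at most $4r/n\le1/4$. The matrix $H$ with columns $W_0z^l$ is therefore column stochastic, with diagonal entries at least $3/4$. Hence $\|I-H\|\le1/2$ and $\|H^{-1}\|\le2$ in the $\ell_1$ operator norm.

The map $W=[\,I\ \ {-I}\,]H^{-1}W_0$ satisfies $\|Wx\|_{\ell_1}\le2\|x\|_1$, and $\Omega=W(C)$ contains the unit $\ell_1$ ball. If the gradient of $\tilde f$ is $(L/4)$-Lipschitz, then $f(x)=\tilde f(Wx)$ satisfies (3) in the $L^1$ norm. A method for $f$ on $C$ gives a method for $\tilde f$ on $\Omega$ with the same number of queries and the same error.

Thus, for $k+1\le\alpha\lfloor n/16\rfloor$, every deterministic first-order method for (2) has worst-case error at least

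$$\frac{cL}{4(k+1)^2\log(k+2)} .$$

We make this optimality claim only for the $L^1$ norm. Under Euclidean smoothness, faster oracle rates are known on the $\ell_1$ ball [19].

## VI. Extensions

### A. Cost on the total power

Following [1, §V-B], consider minimizing $f(x)+\rho(x_0)$ over $K$. We assume that $\rho$ is a closed proper convex function with domain in $[0,1]$, that $\|x\|\le1$ on $C$, and that the assumptions on $f$ hold on $\bar C=\{x\in K\mid x_0\le1\}$.

Choose $t_0\in\operatorname{dom}\rho$ and $x^0=t_0e$, and run Algorithm V.1 with $2L$ in place of $L$. After computing $v^k$, set $\psi_k=\mu+\log\operatorname{tr}Y$ and

$$t_k=\operatorname*{argmin}_t\big(t(\log n-\psi_k)+A_k\rho(t)+\tfrac12(t-t_0)^2\big).$$

In the formulas for $y^k$ and $x^k$, replace $v^{k-1}$ by $t_{k-1}v^{k-1}$ and $v^k$ by $t_kv^k$. The extra work per iteration is one logarithm and one scalar proximal operator.

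The Appendix shows that the error is at most $8L(2+\log n)/(k(k+1))$. The argument of Section V-A uses only (14)–(16) and $\|y^k-y^{k-1}\|\le8/k$. These remain valid, so the operation counts of Theorem 1 hold with $G=\gamma(\nabla f(x^0),e)$.

### B. Matrix polynomials

Let $x_0,\ldots,x_p$ be real $b\times b$ matrices, with $x_0$ symmetric. Define

$$F_x(\omega)=x_0+\sum_{i=1}^p\big(x_i\exp(\mathrm ji\omega)+x_i^T\exp(-\mathrm ji\omega)\big),$$

and let $C$ be the set of $x$ with $F_x(\omega)\succeq0$ for all $\omega$ and $\operatorname{tr}x_0=1$. Put $n=b(p+1)$, and read the sums in (1) as sums of $b\times b$ blocks. Then $C=\mathcal D(\mathcal S)$ again holds [2]. For the inner product $\operatorname{av}\operatorname{tr}(F_xF_y)$, the adjoint $\mathcal T$ of $\mathcal D$ produces block Toeplitz matrices. The set $C$ has diameter at most 2 in the norm $\|x\|_1=\operatorname{av}\|F_x\|_{\rm tr}$.

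**Corollary 4.** *Theorem 1 holds for this set $C$, with $n=b(p+1)$ and with $e$ replaced by $(I/b,0,\ldots,0)$. Each solve is a block Toeplitz solve with at most $4b$ right-hand sides and costs $O(b^2n\log^2n)$. The other operations number $O(kb^2n\log^2(nk))$.*

*Proof.* The new starting point is $P(0)$, and the normalization in Algorithm IV.1 becomes division by $\operatorname{tr}\mathcal D(Y)_0$. The proofs of (4) and (5) use only $C=\mathcal D(\mathcal S)$ and the adjoint relation, so they are unchanged.

In Section II, let $Z$ be the block shift, let $e$ stand for the first $b$ columns of the identity, and let $u_a,w_a$ be $n\times b$ matrices. The derivations of (6) and (8) hold block by block. Formula (7), with the products $u_{t+i}w_t^T$, gives the block subdiagonal sums. The matrices $U$ and $W$ have $2b$ columns, and the displacement rank in Section II-A is $2b$. A block convolution costs $O(b^2n\log n)$. Every operation count is therefore multiplied by at most $O(b^2)$. ∎

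### C. Bivariate sums of squares

Take $b=p+1$ and $u(\omega')=(1,\exp(\mathrm j\omega'),\ldots,\exp(\mathrm jp\omega'))$. As $x$ ranges over the set $C$ of Section VI-B, the function

$$(Rx)(\omega,\omega')=u(\omega')^HF_x(\omega)u(\omega')$$

ranges over the bivariate polynomials with real coefficients and mean one that are sums of squared moduli of polynomials of degree at most $p$ in each variable. In general these form a proper subset of the normalized nonnegative polynomials.

An eigenvalue decomposition shows that $\operatorname{av}|u^HMu|\le\|M\|_{\rm tr}$ for Hermitian $M$. Hence $R$ does not increase $L^1$ norms. If $f$ satisfies (3) in the $L^1$ norm on the two-dimensional torus, then $f\circ R$ satisfies it with the same constant. Applying $R$ or its adjoint costs $O(p^3)$.

Corollary 4 therefore gives the rate (4), with $n=(p+1)^2$, at an average cost of $O(p^4\log^2(nk))$ per iteration after start-up. This is nearly quadratic in the number of coefficients, whereas a standard dense eigenvalue decomposition of the Gram matrix costs $O(p^6)$.

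## VII. Conclusion

Replacing the Itakura–Saito distance by the von Neumann distance reduces the factor $p$ in the convergence bound to a logarithm, while the average number of Toeplitz solves per iteration is provably bounded after start-up. The results concern exact arithmetic. The constants in Lemma 2 and Algorithm IV.1 are large and have not been optimized, and we make no claim about floating-point stability or practical running time.

## Appendix

We first prove (14), then the rate (4), and finally the rate in Section VI-A.

*a) Variation of the gradient.* Let $x,y,u,v\in C$ with $x\ne y$. Put $q=\nabla f(x)-\nabla f(y)$, $t=\|x-y\|/2\le1$, and $z=y+t(u-y)\in C$. Convexity and (3) give

$$f(x)+\langle\nabla f(x),z-x\rangle\le f(z)\le f(y)+t\langle\nabla f(y),u-y\rangle+2Lt^2,$$

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+2Lt^2 .$$

Adding these yields $\langle q,u-y\rangle\le2L\|x-y\|$. Exchanging $x$ and $y$ yields $\langle q,x-v\rangle\le2L\|x-y\|$. Since $\langle q,x-y\rangle\ge0$, the sum of the last two inequalities gives $\langle q,u-v\rangle\le4L\|x-y\|$. This is (14).

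*b) Convergence.* The argument is Nesterov's [7], with additional terms for the inexact projections. We have $x^k-y^k=\theta_k(v^k-v^{k-1})$, $A_k(1-\theta_k)=A_{k-1}$, and $LA_k\theta_k^2\le1$. By (3) and convexity,

$$A_kf(x^k)\le A_{k-1}f(x^{k-1})+c_k-c_{k-1}+a_k\langle g^k,v^k\rangle+\tfrac12\|v^k-v^{k-1}\|^2, \tag{19}$$

where $c_k$ is defined in Section V-B and $A_0=c_0=0$.

Let $P_k=P(s^k)$ and $\delta_0=0$. Write $a_kg^k=\theta_ks^k+a_k(g^k-s^k/A_k)$. From (10), (13), (15), and the bound on the diameter of $C$,

$$\begin{aligned}a_k\langle g^k,v^k-P_k\rangle&\le(1+2k)\delta_k,\\ \tfrac12\|v^k-v^{k-1}\|^2&\le\tfrac12\|P_k-P_{k-1}\|^2+2(\delta_k+\delta_{k-1}).\end{aligned} \tag{20}$$

Summed over all $k$, these errors are at most $\sum_k7k\delta_k=7\pi^2/72<1$. By (11) and (12),

$$a_k\langle g^k,P_k\rangle+\tfrac12\|P_k-P_{k-1}\|^2\le a_k\langle g^k,P_k\rangle+d_h(P_k,P_{k-1})=\Psi(s^{k-1})-\Psi(s^k). \tag{21}$$

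Substitute (20) and (21) in (19), sum over the iterations, and use (9). This gives

$$A_kf(x^k)\le c_k+\log n-\Psi(s^k)+1\le c_k+\lambda(s^k)+\beta . \tag{22}$$

For a minimizer $x^\star$, convexity gives $c_k+\lambda(s^k)\le c_k+\langle s^k,x^\star\rangle\le A_kf^\star$. Hence $f(x^k)-f^\star\le\beta/A_k$, which is (4).

*c) Cost on the total power.* Let $J(x)=f(x)+\rho(x_0)$. Now $A_k=k(k+1)/(8L)$, and part a) applies on $\bar C$. Using also the convexity of $\rho$, inequality (19) becomes

$$A_kJ(x^k)\le A_{k-1}J(x^{k-1})+c_k-c_{k-1}+a_k\big(t_k\langle g^k,v^k\rangle+\rho(t_k)\big)+\tfrac14\|t_kv^k-t_{k-1}v^{k-1}\|^2 .$$

Because $0\le t_k\le1$, replacing every $v^k$ by $P_k$ again causes a total error below one, as in (20). By (11),

$$\tfrac14\|t_kP_k-t_{k-1}P_{k-1}\|^2\le t_k\,d_h(P_k,P_{k-1})+\tfrac12(t_k-t_{k-1})^2 .$$

On $\operatorname{dom}\rho$, define

$$\varphi_k(t)=t(\log n-\Psi(s^k))+A_k\rho(t)+\tfrac12(t-t_0)^2 .$$

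The equality in (21) gives

$$\varphi_k(t_k)-\varphi_{k-1}(t_k)=a_k\big(t_k\langle g^k,P_k\rangle+\rho(t_k)\big)+t_k\,d_h(P_k,P_{k-1}).$$

The definition of $t_k$, strong convexity, and the last inequality in (13) give

$$\varphi_k(t)\ge\varphi_k(t_k)+\tfrac12(t-t_k)^2-\delta_k .$$

This also holds for $k=0$, and $\varphi_0(t_0)=0$. Combining these relations and summing, we obtain for a minimizer $x^\star$ of $J$

$$A_kJ(x^k)\le c_k+\varphi_k(x_0^\star)+1+\sum_{i=1}^k\delta_i .$$

By (9), $-x_0^\star\Psi(s^k)\le\langle s^k,x^\star\rangle$. Therefore $c_k+\varphi_k(x^\star_0)\le A_kJ(x^\star)+\log n+\frac12$. Since $\sum_i\delta_i<\frac12$, we conclude that $J(x^k)-J(x^\star)\le(2+\log n)/A_k$.
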